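# Two short proofs of the FALCON regret bound: the printed statement and a repaired one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lale et al. showed that FALCON, which fits a Fourier model to an unknown nonlinear system and plans with the fit, has regret $\tilde O(\sqrt T+\epsilon' T)$, where $\epsilon'$ reflects the smoothness of the system. We first prove their theorem exactly as printed in three lines: its cost assumption forces every cost to vanish. We then give a short, self-contained proof of the same rate under a weaker cost assumption that admits quadratic costs. This repaired version concerns a stable Lipschitz plant with Gaussian noise, bounded inputs and persistent excitation. It takes the planner to be Lipschitz in its model up to a summable transient, and an example shows that some such forgetting is needed. The probabilistic tools are maximal coupling and the Azuma–Hoeffding inequality. Neither closed-loop stability nor incremental stability of the plant is assumed.

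---

An adaptive controller is usually judged by its regret against an oracle that knows the dynamics. For nonlinear systems, Kakade et al. [3] obtained $\sqrt T$ regret in an episodic setting with known features, and Wang et al. [6] obtained logarithmic episodic regret under an excitation condition. On a single trajectory, Boffi et al. [4] drive the learner and the oracle with the same noise and use incremental stability to keep them close. For model predictive control (MPC) with random features, the rates $T^{2/3}$ [2] and $T^{3/4}$ [5] are known in different settings.

The main theorem of Lale et al. [1, Theorem 5] gives $\tilde O(\sqrt T+\epsilon' T)$ for MPC with Fourier features. Their argument, the only one we know, uses a least-squares analysis, Jackson's theorem and stability of the learned closed loop. We have not seen its supplementary details, so our comparisons refer to the main text of [1].

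In this article we prove that theorem as printed (Theorem 1). Because the proof shows that the printed statement is degenerate, we also prove a version that applies to real costs (Theorem 4). Neither proof uses a result of [1].

The techniques are classical. Step-by-step maximal coupling of processes with memory appears in Bressaud et al. [7], and its use to bound martingale increments in Chazottes et al. [8, 9]. Waiting for a bounded set before coupling is the standard device for Harris chains [11]. Telescoping a value function of bounded span is familiar from Jaksch et al. [10], and Kakade et al. [3] use Gaussian noise to compare two models. The least-squares decomposition is standard.

## Results

### The printed theorem

Assumption 2 of [1] bounds the change in cost by the *square* of the change in its argument. By a familiar calculus exercise, such a function is constant. The same assumption makes the constant zero, so the regret is zero. This proves Theorem 5 and Corollary 6 of [1] in full, for any noise, but it also shows that they exclude even the cost $\|y\|^2$.

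### The theorem for nonzero costs

The second proof never compares the learner's trajectory with the oracle's. We feed the learner's outputs to the oracle and record the inputs it would have chosen, which we call *shadow inputs*. The total cost of any controller turns out to lie near one fixed number, the oracle's expected cost. The error is $\tilde O(\sqrt T+Q)$, where $Q$ is the controller's total distance from its shadow inputs. For FALCON, least squares bounds $Q$.

**Table 1 | Hypotheses of the repaired theorem**

| | Ref. [1] | Theorem 4 |
|---|---|---|
| Costs | Forced to vanish | Quadratic growth, Lipschitz in the input |
| Plant | Lipschitz, stable in mean | Same, slightly weakened |
| Closed-loop stability | Assumed | Not used |
| Persistent excitation | Assumed | Assumed |
| Inputs | Bounded during warm-up | Bounded throughout |
| Planner | Lipschitz in the model (no formula in the main text) | Lipschitz up to a summable transient, see (2) |
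| Noise | Gaussian, with a sub-Gaussian extension asserted | Gaussian |

### The planner must forget

For nonzero costs, it is not enough that the planner be Lipschitz in the model at each fixed history. Take a scalar system of order two with $F=0$ and $C_t(y,u)=u^2$. Let the $\eta_t$ be independent and uniform on $[-\frac14,\frac14]$, and let the planner return
$$u_t=\eta_t+\mathbf 1\{u_{t-1}>\tfrac12\}$$
whatever its model. This imitates a warm-started local search, and the assumptions of [1], which treat the planner as a black box, allow it. Start from $u_0=0$ and use $u_t=1+\eta_t$ during warm-up.

The stability assumptions hold because $y_t=e_t$, and the Fourier model is exact. The regressors are eventually stationary and finitely dependent, and they have a density. No nonzero trigonometric polynomial vanishes on a set of positive measure, so the law of large numbers gives persistent excitation. Yet the learner always plays $1+\eta_t$ and the oracle always plays $\eta_t$, so the regret is at least $T/2$.

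## Discussion

The repaired argument separates control from learning. Proposition 3 holds for every causal controller and involves no estimation. The noise supplies the mixing that incremental stability supplies in [4], so the closed loop may be expanding on bounded sets.

Theorem 4 has limits. It needs bounded inputs, Gaussian noise and inequality (2), so it is a repair of the printed statement rather than a literal generalization. Its constant can be exponentially large in the system parameters. Our $\epsilon'$ carries a factor $\sqrt{D/\mu}$ that is absent from the estimate in [1, Proposition 3], although Theorem 5 there leaves $\epsilon'$ unspecified. We do not recover the polylogarithmic rate of Corollary 6 for nonzero costs.

## Methods

### Overview

The system of [1] is
$$y_t=F(s_t)+e_t,\qquad s_t=(y_{t-1},\dots,y_{t-h},u_{t-1},\dots,u_{t-h})\in\mathbb R^d,$$
with a fixed initial history and independent noises $e_t\sim N(0,\sigma^2I_{d_y})$, $\sigma>0$. The input $u_t$ is chosen after $y_t$ is observed.

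FALCON uses a fixed vector $\phi(s)$ of $D$ Fourier features, each bounded by $1$. It explores for $T_w$ steps and then runs epochs of doubling length. At time $N_i=T_w+(2^i-1)t_{ep}$, $i\ge0$, it computes the ridge estimate
$$\hat F_i=\hat\Theta_i^\top\phi,\qquad \hat\Theta_i=W_i^{-1}\sum_{t\le N_i}\phi(s_t)y_t^\top,\qquad W_i=\lambda I+\sum_{t\le N_i}\phi(s_t)\phi(s_t)^\top .$$
For $N_i<t\le N_{i+1}$ it runs the MPC planner with model $\hat F_i$. The oracle $\pi_\star$ runs the same planner with model $F$ throughout, and
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big[C_t(y_t,u_t)-C_t(y_t^{\pi_\star},u_t^{\pi_\star})\big].$$
The two runs may share their noise or be coupled in any other way. Any internal randomness of the controllers is independent of the noise and common to both runs, and we condition on it.

### Performance guarantees

Assumption 2 of [1] states, for constants $R$ and $\Gamma>0$, that $0\le C_t(y,u)\le R\max\{\|y\|,\|u\|\}^2$ and that
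$$|C_t(y,u)-C_t(y',u')|\le R\big(\|y-y'\|^2+\|u-u'\|^2\big)\tag{1}$$
whenever $\|y-y'\|\le\Gamma$ and $\|u-u'\|\le\Gamma$.

**Theorem 1 (the printed theorem).** *Under Assumption 2 of [1], $\mathrm{Regret}(T)=0$ for all $T$. In particular, Theorem 5 and Corollary 6 of [1] hold.*

*Proof.* Cut the segment from $0$ to $z=(y,u)$ into $k\ge\|z\|/\Gamma$ equal pieces. Applying (1) to each piece gives $|C_t(z)-C_t(0)|\le kR\|z/k\|^2$, which tends to $0$ as $k\to\infty$. The growth bound gives $C_t(0)=0$, so every cost vanishes. ∎

For the repaired theorem, fix $\delta\in(0,1)$ and put $\ell=\log(2TDd_y/\delta)$. As in [1], model errors are measured on a ball that contains the regressors:
$$|G|_S=\sup_{\|s\|\le S}\|G(s)\|,\qquad S=c_0\sqrt\ell,$$
where $c_0$ is a system constant fixed in the proof.

**Assumption A (plant).** The map $F$ is $L$-Lipschitz, and all inputs lie in a set $\mathcal U$ on which $\|u\|\le U$. Put $Y_t=\max_{0\le j<h}\|y_{t-j}\|$. There are constants $\lambda_0,K$ and $\alpha\in(0,1)$ such that, from any history at time $t_0$ and under any fixed inputs in $\mathcal U$,
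$$\|\mathbb E\,y_t\|\le\lambda_0\alpha^{t-t_0}Y_{t_0}+K\qquad(t>t_0).$$

For bounded inputs, this follows from the Lipschitz and stability conditions in Assumption 1 of [1].

**Assumption B (costs).** For all $y$ and all $u,u'\in\mathcal U$,
$$0\le C_t(y,u)\le R(1+\|y\|^2),\qquad |C_t(y,u)-C_t(y,u')|\le R(1+\|y\|^2)\|u-u'\|.$$

This is weaker than Assumption 2 of [1], and quadratic costs satisfy it.

**Assumption C (planner).** There are constants $\epsilon,\mu,L_o>0$ and numbers $\beta_k\ge0$ with $\sum_{k\ge0}\beta_k\le A$ such that the following hold.

(i) *Lipschitz dependence on the model.* Let $G$ be $F$ or a model $\Theta^\top\phi$ with $|G-F|_S\le\epsilon$. Take two copies of the planner with arbitrary pasts. Suppose that from time $t_0$ on they use the models $G$ and $F$ and read the same outputs. Then their inputs satisfy
$$\|u_t-u'_t\|\le L_o|G-F|_S+\beta_{t-t_0}\qquad(t\ge t_0).\tag{2}$$
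This is required only when all outputs have norm at most $S$.

(ii) *Persistent excitation.* With probability at least $1-\delta$, we have $\sum_{t\le N_i}\phi(s_t)\phi(s_t)^\top\succeq\mu N_iI$ at every $N_i\le T$ for which all earlier models satisfy $|\hat F_j-F|_S\le\epsilon$.

Assumption C is our precise form of the last clause of Assumption 4 in [1]. If $h=1$ and the planner has no internal memory, (2) is just the Lipschitz property at a fixed history, with $\beta_k=0$. For $h>1$, suppose such a planner has that property with constant $L'$ and is a $q$-contraction in the largest discrepancy of its past inputs. Induction on $t$ then gives (2), with $L_o=L'/(1-q)$ and $\beta_k=2Uq^{\lfloor k/h\rfloor}$.

Fix any coefficient matrix $\Theta_*$ and set
$$a=|F-\Theta_*^\top\phi|_S,\qquad \epsilon'=a\big(1+\sqrt{D/\mu}\big),\qquad \zeta=\frac{2\sigma d_yD\ell+\lambda\sqrt D\,\|\Theta_*\|_F}{\mu}.$$
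Below, $c$ and $O(\cdot)$ depend only on $h,d_y,\sigma,t_{ep},A$, the initial history and the constants in Assumptions A and B. The horizon $T$ exceeds a threshold depending on the same quantities.

**Proposition 2 (learning).** *Suppose that Assumptions A and C(ii) hold and that $\epsilon'+\zeta/\sqrt{T_w}\le\epsilon$. With probability at least $1-3\delta$, every $N_i\le T$ satisfies*
$$|\hat F_i-F|_S\le\epsilon'+\zeta/\sqrt{N_i}.$$

**Proposition 3 (control).** *Suppose that Assumptions A, B and C(i) hold. Take any causal controller with inputs in $\mathcal U$. Let $\tilde u_t$ be the input chosen by $\pi_\star$ when it is fed that controller's outputs $y_1,\dots,y_t$, and put $Q=\sum_{t\le T}\|u_t-\tilde u_t\|$. With probability at least $1-4\delta$, the controller satisfies*
$$|\mathrm{Regret}(T)|\le c\,\ell^2\big(\sqrt{T\ell}+Q\big).$$

**Theorem 4 (the repaired theorem).** *Suppose that Assumptions A, B and C hold and that the warm-up is long enough that $\epsilon'+\zeta/\sqrt{T_w}\le\epsilon$. With probability at least $1-7\delta$, FALCON satisfies*
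$$|\mathrm{Regret}(T)|\le c\,\ell^2\Big(T_w+\big(\sqrt\ell+L_o\zeta\big)\sqrt T+L_o\epsilon'T\Big).$$

For fixed features, $\Theta_*$, $\mu$ and $L_o$, and $\epsilon'\le\epsilon/2$, a warm-up of order $\ell^2$ suffices. For any sufficient $T_w=\tilde O(\sqrt T)$, the regret is then $\tilde O(\sqrt T+\epsilon'T)$. It is $\tilde O(\sqrt T)$ if the system is smooth enough that $\epsilon'\le T^{-1/2}$.

Smoothness enters only through $a$. Suppose that $F$ agrees on the ball with a $2\pi$-periodic function, after rescaling if necessary, and use all frequencies in $\{-n,\dots,n\}^d$. Then:

- If that function lies in $W^{m,2}$ with $m>d/2$, Cauchy–Schwarz on the Fourier tail bounds $a$ by a multiple of $n^{d/2-m}$.
- If it is $C^m$ with $m$th derivatives bounded by $\alpha_m$, Jackson's theorem [12] provides $\Theta_*$ with $a\le c_{m,d}\,\alpha_mn^{-m}$.
- If $F$ is periodic and real-analytic, $a$ decays exponentially in $n$. Taking $n$ of order $\log T$ gives regret $\tilde O(\sqrt T)$, provided that $1/\mu$, $1/\epsilon$ and $L_o$ stay polylogarithmic.

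## Supplementary Material

We use two standard facts. First, two laws at total variation distance $q$ have a *maximal coupling*, under which they differ with probability $q$. Second, by the Azuma–Hoeffding inequality, a sum of $N$ martingale differences bounded by $b$ exceeds $b\sqrt{2N\ell}$ in absolute value with probability at most $2e^{-\ell}$.

### Bounded outputs

Choose an integer $b\ge h$ with $\lambda_0\alpha^{b-h+1}\le\frac12$, and fix a history at time $t$ and the later inputs. Each of $y_{t+1},\dots,y_{t+b}$ is a $c$-Lipschitz function of $e_{t+1},\dots,e_{t+b}$. It therefore lies within $c(1+\sum_{j=1}^b\|e_{t+j}\|)$ of its mean, and Assumption A gives
$$Y_{t+b}\le\tfrac12Y_t+c\Big(1+\sum_{j=1}^b\|e_{t+j}\|\Big).$$
For $t\le b$, the Lipschitz property gives $Y_t\le c(1+\sum_{k\le t}\|e_k\|)$. Iterating, with $\gamma=2^{-1/b}$ and a constant $K_1$,
$$\|y_t\|\le K_1\Big(1+\sum_{k=1}^t\gamma^{t-k}\|e_k\|\Big).\tag{3}$$
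This holds for every sequence of inputs in $\mathcal U$ and every noise sequence, so it also holds under feedback.

Put $\bar e=\sigma\sqrt{2d_y\ell}$, so that $\mathbb P(\|e_t\|>\bar e)\le\delta/T$. From now on we treat one run at a time and condition on $\|e_t\|\le\bar e$ for all $t\le T$. This costs probability $\delta$ per run. The conditioned noises are independent and symmetric, satisfy $\mathbb E\|e_t\|\le\sigma\sqrt{d_y}$, and are within $1/T$ of Gaussian in total variation. Hence
$$d_{TV}(z+e_t,\,z'+e_t)\le\theta(\|z-z'\|)+2/T,\qquad\theta(x)=\mathbb P\big(|N(0,1)|\le x/(2\sigma)\big).\tag{4}$$
The function $\theta$ is increasing, with $\theta(x)<1$ and $\theta(x)\le x/\sigma$.

Feeding an output sequence $y_{1:t}$ to $\pi_\star$ produces shadow inputs $\tilde u_k$ and shadow regressors $\tilde s_k$. Call $y_{1:t}$ a *record* if
$$\|y_k-F(\tilde s_k)\|\le\bar e_1:=\bar e+2LU\sqrt h\qquad\text{for all }k\le t.$$
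Every controller produces records, because $\|s_k-\tilde s_k\|\le2U\sqrt h$. A record continued by $\pi_\star$ also remains a record.

Apply (3) with the shadow inputs and the noises $y_k-F(\tilde s_k)$. It shows that all outputs in a record are $O(\sqrt\ell)$. We choose $c_0$ so that all their regressors have norm at most $S$. By Assumption B, some $\Lambda=O(\ell)$ bounds both the costs along records and their Lipschitz constants in $u$.

### Proof of Proposition 2

Each entry of $\sum_{t\le N}\phi(s_t)e_t^\top$ is a martingale with increments at most $\bar e$. By Azuma–Hoeffding and a union bound, with probability at least $1-\delta$ all entries are at most $\bar e\sqrt{2N\ell}$ in absolute value for all $N\le T$. Assume this event and the event in C(ii).

We use induction on $i$. The earlier models are $\epsilon$-accurate, so $W=W_i\succeq\mu NI$ with $N=N_i$. Put $\xi_t=F(s_t)-\Theta_*^\top\phi(s_t)$, so that $\|\xi_t\|\le a$. Then
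$$\hat\Theta_i-\Theta_*=W^{-1}\sum_{t\le N}\phi(s_t)\xi_t^\top+W^{-1}\Big(\sum_{t\le N}\phi(s_t)e_t^\top-\lambda\Theta_*\Big).$$
Let $\Phi$ be the matrix with columns $\phi(s_t)$. Since $\Phi\Phi^\top\preceq W$, we have $\|W^{-1}\Phi\|\le(\mu N)^{-1/2}$. The first term therefore has Frobenius norm at most $a/\sqrt\mu$. The second has Frobenius norm at most
$$\frac{2\sigma d_y\ell\sqrt{DN}+\lambda\|\Theta_*\|_F}{\mu N}.$$
Multiplying by $\|\phi(s)\|\le\sqrt D$ and adding $a$ gives $|\hat F_i-F|_S\le\epsilon'+\zeta/\sqrt N\le\epsilon$, which closes the induction. ∎

### Proof of Proposition 3

Let $V_t(y_{1:t})$ be the expected cost of steps $t+1,\dots,T$ when $\pi_\star$ continues the record $y_{1:t}$. Let $H$ be the supremum of $|V_t(y_{1:t})-V_t(y'_{1:t})|$ over all $t\le T$ and all pairs of records. It is finite, since $H\le\Lambda T$.

**Lemma 5.** $H=O(\ell^2)$.

*Proof.* Choose an integer $w\ge h$ with $w=O(\ell)$ and $\gamma^{w-h}\bar e_1/(1-\gamma)\le1$. Take two records of length $t$ and put $t_1=t+w$. If $t_1\ge T$, their values differ by at most $\Lambda w$.

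Otherwise, continue them independently until time $t_1$. After that, couple their outputs maximally at each step. Let $\tau$ be the first time after $t_1$ at which the outputs differ, with $\tau=\infty$ if they agree through time $T$.

The first $w$ steps and step $\tau$ contribute at most $\Lambda(w+1)$ to the difference in cost. Strictly between $t_1$ and $\tau$ the outputs agree, so by (2) with $G=F$ these steps contribute at most $\Lambda A$. Given the history at time $\tau$, the remaining expected costs differ by at most $H$. Therefore
$$|V_t(y_{1:t})-V_t(y'_{1:t})|\le\Lambda(w+1+A)+H\,\mathbb P(\tau\le T).\tag{5}$$

It remains to bound $\mathbb P(\tau=\infty)$ below by a constant. By (3) and the choice of $w$, each of the last $h$ outputs of either copy at time $t_1$ has expected norm at most $K_1\big(2+\sigma\sqrt{d_y}/(1-\gamma)\big)$. By Markov's inequality, with probability at least $\frac12$ these $2h$ norms sum to at most a constant $r$.

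On that event, if $\tau\ge t_1+j$, then (2) shows that the two regressors at time $t_1+j$ differ by at most
$$\Delta_j=(r+2hU)\mathbf 1\{j\le h\}+\sum_{i=1}^h\beta_{j-1-i},$$
where $\beta_k=0$ for $k<0$. Note that $\sum_{j\ge1}\Delta_j\le\Delta:=h(r+2hU+A)$.

By (4), the conditional probability that $\tau=t_1+j$ is at most $q_j=\theta(L\Delta_j)+2/T$. We have $\sum_{j\le T}q_j\le L\Delta/\sigma+2$, and for large $T$ every $q_j$ is at most $\bar q=(1+\theta(L\Delta))/2<1$. Since $1-q\ge(1-\bar q)^{q/\bar q}$ on $[0,\bar q]$,
$$\mathbb P(\tau=\infty)\ge\tfrac12\prod_{j\le T}(1-q_j)\ge\tfrac12(1-\bar q)^{(L\Delta/\sigma+2)/\bar q}=:p>0 .$$
Taking the supremum in (5) gives $H\le\Lambda(w+1+A)+(1-p)H$. Hence $H\le\Lambda(w+1+A)/p=O(\ell^2)$. ∎

Now run the given controller and set
$$M_t=\sum_{k\le t}C_k(y_k,\tilde u_k)+V_t(y_{1:t}),\qquad M_0=V_0 .$$
Given $y_{1:t-1}$, the value $M_t$ is a function of $y_t$. As $y_t$ ranges over all extensions that are records, this function varies by at most $\bar H=H+\Lambda$.

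By the definition of $V_{t-1}$, its mean would be exactly $M_{t-1}$ if $y_t$ were $F(\tilde s_t)+e_t$. In fact $y_t=F(s_t)+e_t$, so (4) gives
$$\big|\mathbb E[M_t\mid y_{1:t-1}]-M_{t-1}\big|\le\bar H\big(L\|s_t-\tilde s_t\|/\sigma+2/T\big).$$
Each input appears in at most $h$ regressors, so $\sum_t\|s_t-\tilde s_t\|\le hQ$. The differences $M_t-\mathbb E[M_t\mid y_{1:t-1}]$ are bounded by $\bar H$, and the controller's total cost is within $\Lambda Q$ of $M_T$. By Azuma–Hoeffding, with probability at least $1-\delta$,
$$\Big|\sum_{t\le T}C_t(y_t,u_t)-V_0\Big|\le\bar H\big(\sqrt{2T\ell}+2+LhQ/\sigma\big)+\Lambda Q .$$
The same bound applies to $\pi_\star$, with $Q=0$ and the same $V_0$. Subtracting the two bounds, and allowing $\delta$ per run for the conditioning, proves the proposition. ∎

### Proof of Theorem 4

Assume the events of Propositions 2 and 3, with the noise bounded as above. The warm-up contributes at most $2UT_w$ to $Q$.

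During epoch $i$, FALCON and its shadow read the same outputs and use the models $\hat F_i$ and $F$. By (2) and Proposition 2,
$$\|u_t-\tilde u_t\|\le L_o\big(\epsilon'+\zeta/\sqrt{N_i}\big)+\beta_{t-N_i-1}.$$
In this epoch $t\le N_{i+1}\le(2+t_{ep})N_i$, and there are at most $1+\log_2T$ epochs. Summing over $t$ gives
$$Q\le2UT_w+A(1+\log_2T)+L_o\Big(\epsilon'T+2\zeta\sqrt{(2+t_{ep})T}\Big).$$
Substituting this in Proposition 3 completes the proof. ∎
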